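# THE EXACT BIAS ORDER OF LOCAL POLYNOMIAL PROJECTION AND TWO-STEP SMOOTHING AT INTERIOR POINTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Huang and Chan (2014) showed that univariate local polynomial projection of degree $p\le 3$ has asymptotic bias of order $h^{2(p+1)}$ at interior points. For continuous, compactly supported kernels and sufficiently smooth regression and design functions, we prove this for every degree and dimension, with an explicit leading term. The result is one case of a formula for the exact interior bias order of any fixed, compactly supported average of shifted local fits, and no such average has a higher order for all smooth designs. The doubled order depends on a smooth design density and, for the conditional bias, on a lower bound for the bandwidth. Calibrating the averaging weights to the design removes both requirements and leaves the asymptotic variance unchanged. With specially constructed nonnegative kernels, calibrated convex combinations of fits of any fixed degree $p\ge1$ attain any prescribed order $s$, provided the regression function has $s$ continuous derivatives and the design density is continuous and positive. We also treat smoothly varying bandwidths.

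*Key words and phrases:* Bias reduction, calibration, equivalent kernel, Gaussian quadrature, orthogonal polynomial, projection, skewing, variable bandwidth.

## 1. Introduction

Local polynomial regression (LPR) (Fan and Gijbels (1996); Ruppert and Wand (1994)) estimates a regression function at a point from the one polynomial fitted around that point. Polynomials fitted around neighboring points can also be evaluated there, and averaging them reduces bias. For local linear fits with bandwidth $h$, the order $h^4$ was obtained by Choi and Hall (1998) with two or three fits, and by Huang and Chen (2008) and He and Huang (2009) with a kernel-weighted integral of fits. Huang and Chan (2014, Theorem 1) showed that this integral, the local polynomial projection estimate, has interior bias of order $h^{2(p+1)}$ for one covariate and degrees $p=0,1,2,3$. We establish two main results at interior points. First, we find the exact bias order of every fixed, compactly supported average of local fits, for all degrees and dimensions. Over smooth designs its largest value is $2(p+1)$, which projection attains. Second, when $p\ge1$ this limit can be passed by a convex average whose weights depend on the design, given suitable kernels and a smooth enough regression function.

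Section 2 sets out the estimators and the notation. In Section 3, Theorem 1 gives the exact order, the leading term and the equivalent kernel, and Theorem 2 shows what the doubled order demands of the bandwidth and the design density. In Section 4, Theorem 3 removes these demands by calibration, and Theorem 4 determines the degrees for which convex averages can have arbitrarily high order. Section 5 treats varying bandwidths, a problem left open by Huang and Chan (2014), and then trigonometric functions and some examples. Section 6 contains concluding remarks. Conditions and proofs are in the Appendix.

In related work, Cheng et al. (2000) applied the skewing method of Choi and Hall to density estimation, and Ting and Jordan (2018) found the scale $h^4$ for a multivariate average of local linear projections in manifold learning. Bias can also be reduced by extrapolating over bandwidths (Cheng et al. (2018)) or by data sharpening (Choi, Hall, and Rousson (2000)), whose iterates reach any order; see Chang and Braun (2026) and the references there. Those methods use signed combinations or alter the data, while the estimators of Section 4 are convex combinations of ordinary fits with one kernel and one bandwidth. Our calibration step is the regression weighting of survey sampling (Deville and Särndal (1992)), applied to the centers of the fits. The use of orthogonality and averaging to double an order of approximation has a precedent in finite element theory (Bramble and Schatz (1977)).

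## 2. Local Polynomial Projection

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, with

$$Y=m(X)+\varepsilon. \tag{2.1}$$

Here $X\in\mathbb R^d$ has density $f$, and $\varepsilon$ is independent of $X$ with mean zero and variance $\sigma^2$. Write $\mathcal P_j$ for the polynomials of total degree at most $j$, and put

$$r=p+1.$$

The local fit centered at $x$ is the polynomial

$$\hat m_x=\arg\min_{Q\in\mathcal P_p}\sum_{i=1}^n\{Y_i-Q(X_i)\}^2K_h(X_i-x), \tag{2.2}$$

where $K_h(\cdot)=h^{-d}K(\cdot/h)$. The kernel $K$ is a continuous probability density with compact support. We call it symmetric if $K(-v)=K(v)$, and assume this only where stated.

### 2.1. Averaging the local fits

Let $t$ be an interior point, and let $L$ be a compactly supported signed measure of total mass one. A density is identified with its measure. The two-step estimator is

$$\hat m_L(t)=\int \hat m_{t-hu}(t)\,L(du). \tag{2.3}$$

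A point mass at zero gives LPR, and two or three atoms give skewing. The estimator (3.3) of Huang and Chan (2014) is included when its second bandwidth is proportional to $h$. The choice $L=K$ is local polynomial projection, whose fitted values are $H_p^*\mathbf y$ with

$$H_p^*=\int \mathbf W_x\mathbf X(\mathbf X^T\mathbf W_x\mathbf X)^{+}\mathbf X^T\mathbf W_x\,dx. \tag{2.4}$$

In (2.4), $\mathbf X$ is a design matrix for $\mathcal P_p$, $\mathbf W_x=\mathrm{diag}\{K_h(X_i-x)\}$, and $+$ denotes the Moore–Penrose inverse.

Let $m_x$ be the population fit, which minimizes $\int\{m(z)-Q(z)\}^2K_h(z-x)f(z)\,dz$ over $Q\in\mathcal P_p$. We distinguish the *conditional bias* $B_n$ from the nonrandom *asymptotic bias* $b_h$:

$$B_n=E\{\hat m_L(t)\mid X_1,\ldots,X_n\}-m(t),\qquad b_h=\int m_{t-hu}(t)\,L(du)-m(t).$$

### 2.2. Orthogonal polynomials and a gap

Put $\langle\phi,\psi\rangle=\int\phi\psi K$, with norm $\|\cdot\|_K$, and put $L(\phi)=\int\phi\,dL$. Let $\mathcal V_j$ be the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$, with $\mathcal V_0$ the constants. For a multi-index $\alpha$, let $P_\alpha$ be the projection of $v^\alpha$ on $\mathcal V_{|\alpha|}$. When $d=1$ these are the monic orthogonal polynomials of $K$.

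Let $\mathbf e(v)$ be a column vector holding an orthonormal basis of $\mathcal P_p$. The orthogonal projection $\Pi$ on $\mathcal P_p$ has kernel $\kappa(u,v)=\mathbf e(u)^T\mathbf e(v)$. Define

$$\lambda(v)=\int\kappa(u,v)\,L(du),\qquad W(z)=\int\kappa(u,u+z)K(u+z)\,L(du), \tag{2.5}$$

and let $M_\gamma=\int z^\gamma W(z)\,dz$. The bias is governed by the *gap*

$$\delta=\min\{|j-r|:\ L\text{ does not vanish on }\mathcal V_j\}. \tag{2.6}$$

Since $L(1)=1$, we always have $0\le\delta\le r$.

## 3. The Bias for Every Degree

### 3.1. The order doubles, and no more

**Theorem 1.** *Let $p\ge0$ and $d\ge1$. Assume Conditions* (A) *in the Appendix, with $m\in C^{r+\delta}$ and $f\in C^{\delta}$ near $t$.*

(a) *We have $b_h=h^{r+\delta}\mathcal B+o(h^{r+\delta})$ and $B_n=b_h+O_P\{h^r(nh^d)^{-1/2}\}$, where*

$$\mathcal B=(-1)^{\delta+1}\Bigg\{\binom{p+\delta}{p}\sum_{|\gamma|=r+\delta}\frac{L(P_\gamma)}{\gamma!}\,\partial^\gamma m(t)+\sum_{|\alpha|=\delta,\ |\beta|=r}\frac{\langle\lambda v^\alpha,P_\beta\rangle}{\alpha!\,\beta!}\,\frac{\partial^\alpha(f\,\partial^\beta m)(t)}{f(t)}\Bigg\}. \tag{3.1}$$

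(b) *The order $r+\delta$ is exact: for every $K$ and $L$, there are a polynomial $m$ and a density $f$, polynomial and positive near $t$, for which $\mathcal B\ne0$.*

(c) *The order is at most $2(p+1)$, with equality if and only if $L$ and $K$ have the same moments through order $2p+1$. For the projection estimate $L=K$,*

$$\mathcal B=\frac{(-1)^p}{f(t)}\sum_{|\alpha|=|\beta|=r}\Gamma_{\alpha\beta}\,\partial^\alpha(f\,\partial^\beta m)(t),\qquad \Gamma_{\alpha\beta}=\frac{\langle P_\alpha,P_\beta\rangle}{\alpha!\,\beta!}. \tag{3.2}$$

(d) *The equivalent kernel is $W$: the weight of $Y_i$ in $\hat m_L(t)$ is $\{W((X_i-t)/h)+o_P(1)\}/\{nh^df(t)\}$, uniformly in $i$. It satisfies $\int W=1$ and $M_\gamma=0$ for $1\le|\gamma|<r+\delta$. The conditional variance is*

$$\frac{\sigma^2\int W^2}{nh^df(t)}\,\{1+o_P(1)\}. \tag{3.3}$$

For one covariate, the leading bias of the projection estimate is therefore

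$$(-1)^p\,h^{2(p+1)}\,\frac{\|P_{p+1}\|_K^2}{\{(p+1)!\}^2}\,\frac{(f\,m^{(p+1)})^{(p+1)}(t)}{f(t)}. \tag{3.4}$$

Let $\mu_j$ be the $j$-th moment of $K$. For symmetric $K$ we have $\|P_2\|_K^2=\mu_4-\mu_2^2$, so (3.4) at $p=1$ is the leading term in (2.13) of Huang and Chen (2008). For $p\le3$ it gives the orders in Theorem 1 of Huang and Chan (2014). Parts (b) and (c) show that no fixed $L$ improves on these orders for all smooth designs, even with negative weights.

### 3.2. What the doubling requires

Theorem 1 has a random remainder and, at the maximal order, assumes $r$ derivatives of $f$. Both features belong to the estimator itself.

**Theorem 2.** *Assume Conditions* (A) *and $\delta=r$, as holds when $L=K$.*

(a) *Let $m\in C^r$ near $t$, with some derivative of order $r$ nonzero at $t$. Put $\rho=\sum_{|\beta|=r}P_\beta\,\partial^\beta m(t)/\beta!$ and*

$$D(z)=\int\kappa(u,u+z)K(u+z)\rho(u+z)\,L(du).$$

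*Then $\int D^2>0$, and $h^{-r}(nh^d)^{1/2}(B_n-b_h)$ converges in distribution to a normal law with mean zero and variance $\int D^2/f(t)$. If also $m\in C^{2r}$ and $f\in C^r$ near $t$, then $B_n=O_P(h^{2r})$ if and only if $\liminf nh^{2r+d}>0$.*

(b) *Let $m(z)=(z_1-t_1)^r$. For all but finitely many $\eta\in(0,r)$, there is a density $f$, positive and of Hölder class $C^\eta$ near $t$, such that $h^{-(r+\eta)}b_h$ has a finite nonzero limit.*

By (a), the expansion $B_n=h^{2r}\mathcal B+o_P(h^{2r})$ needs $nh^{2r+d}\to\infty$. For $p=d=1$, the condition $nh^5\to\infty$ must thus be added to (2.13) of Huang and Chen (2008) wherever $m''\ne0$. The random term is always small relative to the standard deviation of the estimator. The loss in (b) matters more, because it affects the rate of the mean squared error.

## 4. Design-Dependent Averaging

### 4.1. Calibrating the second step

Let $L$ be a probability density, and let $s>r$ be an integer such that

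$$M_\gamma=0\quad\text{for }1\le|\gamma|<s. \tag{4.1}$$

By Theorem 1(d), this holds with $L=K$ and $s=2(p+1)$ for every kernel.

Let $\hat q_\gamma(u)$ be the value of $\hat m_{t-hu}(t)$ when each $Y_i$ is replaced by $\{(X_i-t)/h\}^\gamma$. Let $\hat{\mathbf q}(u)$ be the vector with first entry $1$ and remaining entries $\hat q_\gamma(u)$, $r\le|\gamma|<s$. With $\iota=(1,0,\ldots,0)^T$, define

$$\hat A=\int\hat{\mathbf q}\hat{\mathbf q}^T dL,\qquad \hat L(du)=\iota^T\hat A^{-1}\hat{\mathbf q}(u)\,L(du),\qquad \tilde m(t)=\int\hat m_{t-hu}(t)\,\hat L(du). \tag{4.2}$$

Equivalently, $\tilde m(t)$ is the intercept in the $L$-weighted regression of the fitted values $\hat m_{t-hu}(t)$ on the $\hat q_\gamma(u)$. The measure $\hat L$ does not depend on the responses.

**Theorem 3.** *Assume Conditions* (A) *and* (4.1), *with $L$ a probability density and $m\in C^s$ near $t$. No derivative of $f$ is assumed.*

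(a) *With probability tending to one, $\hat L$ is a probability measure and $\tilde m(t)$ is conditionally unbiased for every regression function in $\mathcal P_{s-1}$.*

(b) *The conditional variance of $\tilde m(t)$ is* (3.3), *and its conditional bias is*

$$h^s\sum_{|\gamma|=s}\frac{M_\gamma}{\gamma!}\,\partial^\gamma m(t)+o_P(h^s). \tag{4.3}$$

*For $L=K$ and $s=2(p+1)$, the sum equals $(-1)^p\sum_{|\alpha|=|\beta|=r}\Gamma_{\alpha\beta}\,\partial^{\alpha+\beta}m(t)$.*

Calibrated projection thus has conditional bias of order $h^{2(p+1)}$ for every continuous positive design density, whenever $h\to0$ and $nh^d\to\infty$. Its leading bias is free of $f$. By Theorems 1 and 2, no fixed $L$ has these properties.

### 4.2. Going past $2(p+1)$

After calibration, the order depends only on the moments of $W$. The remaining question is how many of these can vanish when $K$ and $L$ are both nonnegative.

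**Theorem 4.** *Let $d\ge1$.*

(a) *For every $p\ge1$ and every integer $s>r$, there are continuous, compactly supported probability densities $K$ and $L$ satisfying* (4.1). *If $p\ge2$, both can be taken symmetric. For these kernels, under Conditions* (A) *with $m\in C^s$ near $t$, the estimator* (4.2) *has conditional bias $O_P(h^s)$ and conditional variance $O_P\{(nh^d)^{-1}\}$.*

(b) *Suppose that $p=0$, or that $p=1$ and $K$ is symmetric. Under Conditions* (A), *let $L_n$ be probability measures on a fixed compact set, possibly depending on the design. Then for some polynomial $m$, the conditional bias of $\hat m_{L_n}(t)$ is not $o_P(h^{2(p+1)})$.*

Convex averaging therefore allows every order exactly when $p\ge1$, and with symmetric kernels exactly when $p\ge2$. In (a), taking $h\asymp n^{-1/(2s+d)}$ gives conditional mean squared error $O_P(n^{-2s/(2s+d)})$. This is the rate of LPR of degree $s-1$, reached here by a convex combination of fitted lines or planes. The kernels depend on $s$, and we do not claim that their constants are favorable.

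## 5. Extensions and Examples

### 5.1. Varying bandwidths

Suppose the fit centered at $x$ uses bandwidth $ha(x)$. To keep the structure of (2.4), normalize the weights so that they integrate to one over the centers:

$$K^x(z)=\frac{K_{ha(x)}(z-x)}{\tau_h(z)},\qquad \tau_h(z)=\int K_{ha(x)}(z-x)\,dx.$$

Use $K^x(X_i)$ in place of $K_h(X_i-x)$ in (2.2) and (2.4), and estimate $m(t)$ by $\int\hat m_x(t)K^x(t)\,dx$.

**Theorem 5.** *Assume Conditions* (A), *with $m\in C^{2r}$ and $f\in C^r$ near $t$. Let $a$ be a fixed positive function, bounded away from zero, with bounded continuous derivatives of orders $0,\ldots,r+1$.*

(a) *For small $h$, the matrix* (2.4) *is symmetric, has eigenvalues in $[0,1]$, and reproduces $\mathcal P_p$.*

(b) *The conditional variance is* (3.3) *with $L=K$ and bandwidth $ha(t)$. The conditional bias is*

$$\frac{(-1)^ph^{2r}}{f(t)}\sum_{|\alpha|=|\beta|=r}\Gamma_{\alpha\beta}\,\partial^\alpha(a^{2r}f\,\partial^\beta m)(t)+o(h^{2r})+O_P\{h^r(nh^d)^{-1/2}\}. \tag{5.1}$$

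If $a$ is proportional to $f^{-1/(2r)}$ near $t$, the derivatives of $f$ disappear from (5.1). For $p=d=1$ this is the local bandwidth $f^{-1/4}$ that Silverman (1984) found for the cubic smoothing spline.

### 5.2. Trigonometric functions

For $d=1$, put $\phi_\xi(v)=\exp(\mathrm i\xi v)$ and $\Lambda(\xi)=\int|\Pi\phi_\xi|^2K$.

**Theorem 6.** *Assume Conditions* (A), *with $d=1$, $L=K$, and $f$ constant near $t$. For any $p\ge0$ and any real sequence $\omega=\omega_n$, the projection estimate at $t$ computed from the responses $\cos(\omega X_i)$ is*

$$\Lambda(h\omega)\cos(\omega t)+O_P\{\min(1,|h\omega|^r)(nh)^{-1/2}\},$$

*and likewise for the sine. The function $\Lambda$ is real analytic, takes values in $[0,1]$, and satisfies*

$$\Lambda(\xi)=1-\frac{\|P_r\|_K^2}{(r!)^2}\,\xi^{2r}+O(\xi^{2r+2})\quad\text{as }\xi\to0. \tag{5.2}$$

The negative sign in (5.2) was obtained by Huang and Chan (2014, Theorem 4(b)) for $p\le2$, and for $p=3$ under a moment inequality. That inequality is equivalent to $\|P_4\|_K>0$, so it always holds. Theorem 6 also amends their Theorem 4(c). When $h\omega$ tends to a constant $\xi$, the limiting multiplier is $\Lambda(\xi)$, which can vanish only at isolated values of $\xi$.

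### 5.3. Examples

In these examples $d=1$ and $K$ is symmetric.

1. *Ordinary LPR.* Here $L(P_j)=P_j(0)$, which is zero exactly for odd $j$. Hence $\delta=0$ for odd $p$ and $\delta=1$ for even $p$, giving the familiar orders $h^{p+1}$ and $h^{p+2}$.

2. *Skewing.* Let $p=1$. One atom at $\mu_2^{1/2}$ annihilates $P_2$, so $\delta=1$. Equal atoms at $\pm\mu_2^{1/2}$ annihilate $P_1$, $P_2$ and $P_3$, so $\delta=2$. These are the orders $h^3$ and $h^4$ of Choi and Hall (1998).

3. *The fewest fits.* The Gauss rule for $K$ puts positive weights on the $r$ zeros of $P_r$ and is exact on $\mathcal P_{2r-1}$ (Szegő (1975, Sec. 3.4)). By Theorem 1(c), a convex combination of $p+1$ local fits therefore has order $2(p+1)$. No fixed $L$ with fewer atoms has this order: the square of a polynomial of degree at most $p$ vanishing at the atoms would have different integrals under $L$ and $K$. For the Gauss rule, $0=L(P_r^2)=L(P_{2r})+\|P_r\|_K^2$, and (3.1) becomes

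$$\mathcal B=(-1)^p\frac{\|P_r\|_K^2}{(r!)^2}\left\{\frac{(fm^{(r)})^{(r)}(t)}{f(t)}-\frac{m^{(2r)}(t)}2\right\}.$$

For a uniform design this is half the coefficient in (3.4). With the Epanechnikov kernel and $p=2$, the centers are $t$ and $t\pm(3/7)^{1/2}h$, the weights are $8/15$, $7/30$ and $7/30$, and the order is $h^6$.

## 6. Concluding Remarks

One integer, the gap (2.6), accounts for the parity effect in LPR, for skewing, and for the doubled order of projection. It also shows that $2(p+1)$ is the limit for fixed averages over smooth designs, while calibration allows convex averages to go further when $p\ge1$.

Our asymptotic results are pointwise, at interior points, for compactly supported kernels. Calibration need not preserve the symmetry of the smoother matrix, so the mixed model representation of Huang and Chan (2014) does not carry over to it directly. We have not studied boundary behavior or how to choose the kernels of Theorem 4 efficiently.

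## Appendix

**Conditions (A).**

(A1) $K$ is a continuous probability density on $\mathbb R^d$ with compact support.

(A2) $L$ is a finite signed measure with compact support $U$ and total mass one.

(A3) $f$ and $m$ are continuous near the fixed point $t$, and $f(t)>0$.

(A4) $h\to0$ and $nh^d\to\infty$ as $n\to\infty$, with $p$, $d$, $K$ and $L$ fixed.

### A.1. The random design

Put $N=nh^d$ and $Z_i=(X_i-t)/h$. For the fit centered at $t-hu$, the rescaled design points are $V_i=u+Z_i$. The number of $Z_i$ in any fixed compact set is $O_P(N)$, and only those in $\mathrm{supp}\,K-U$ receive weight.

**Lemma 1.** *If $\phi$ is continuous on $U\times\mathbb R^d$ with compact support, then $N^{-1}\sum_i\phi(u,Z_i)\to f(t)\int\phi(u,z)\,dz$ in probability, uniformly in $u\in U$.*

*Proof.* For fixed $u$, the mean converges to the stated limit and the variance is $O(1/N)$. Uniformity follows from a finite net in $U$, the uniform continuity of $\phi$, and the $O_P(N)$ bound on the number of nonzero terms. ∎

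By Lemma 1, $\hat S(u)=N^{-1}\sum_iK(V_i)\mathbf e(V_i)\mathbf e(V_i)^T$ tends to $f(t)I$ uniformly on $U$. We work on the event, of probability tending to one, that all $\hat S(u)$ are nonsingular. There $\hat m_{t-hu}(t)=\sum_iw_i(u)Y_i$, with $w_i(u)=N^{-1}\mathbf e(u)^T\hat S(u)^{-1}\mathbf e(V_i)K(V_i)$. Hence, uniformly in $i$ and $u$,

$$Nf(t)\,w_i(u)=\kappa(u,u+Z_i)K(u+Z_i)+o_P(1). \tag{A.1}$$

**Lemma 2.** *Allow $m$ to depend on $n$. Put $\Delta_u(v)=(m-m_{t-hu})(t-hu+hv)$, and suppose $|\Delta_u(v)|\le c_n$ for $u\in U$ and $v\in\mathrm{supp}\,K$. Then*

$$B_n-b_h=\frac1{Nf(t)}\sum_iD_h(Z_i)+o_P(c_nN^{-1/2})=O_P(c_nN^{-1/2}),$$

*where $D_h(z)=\int\kappa(u,u+z)K(u+z)\Delta_u(u+z)\,L(du)$ and $ED_h(Z_i)=0$.*

*Proof.* The sample fit reproduces the polynomial $m_{t-hu}$, so

$$B_n-b_h=\int\mathbf e(u)^T\hat S(u)^{-1}\zeta(u)\,L(du),\qquad \zeta(u)=N^{-1}\sum_iK(V_i)\mathbf e(V_i)\Delta_u(V_i).$$

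The population normal equations give $E\zeta(u)=0$. It follows that $E\|\zeta(u)\|^2=O(c_n^2/N)$ uniformly in $u$, and so $\int\|\zeta\|\,d|L|=O_P(c_nN^{-1/2})$. Now substitute $\hat S(u)^{-1}=f(t)^{-1}I+o_P(1)$. ∎

An extra observation at $t$ changes $\hat S$ by $O(1/N)$ and $\zeta$ by $O(c_n/N)$, both negligible. The results therefore also hold at a design point, conditionally on $X_i=t$.

### A.2. Proof of Theorem 1

Let $h\in[0,h_0]$ with $h_0$ small, let $x$ range over a small closed ball about $t$, and let $v$ range over a closed ball containing $U$ and $\mathrm{supp}\,K$. Call $F_h(x,v)$ *$k$-regular* if its $x$-derivatives of orders $0,\ldots,k$ are jointly continuous in $(h,x,v)$. If $F$ is $\delta$-regular, Taylor's theorem gives, uniformly in $u$,

$$F_h(t-hu,u)=\sum_{|\alpha|<\delta}\frac{(-hu)^\alpha}{\alpha!}\partial_x^\alpha F_h(t,u)+\sum_{|\alpha|=\delta}\frac{(-hu)^\alpha}{\alpha!}\partial_x^\alpha F_0(t,u)+o(h^\delta). \tag{A.2}$$

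*Step 1: the residual.* The function $v\mapsto m(x+hv)$ is an element of $\mathcal P_p$ plus $h^rR_h(x,v)$, where

$$R_h(x,v)=\frac1{p!}\int_0^1(1-y)^p\,\{(v\cdot\nabla)^rm\}(x+yhv)\,dy.$$

Hence $(m-m_x)(x+hv)=h^r\rho_h(x,v)$, where $\rho_h(x,v)=R_h(x,v)-\mathbf e(v)^T\theta_h(x)$ and

$$\theta_h(x)=S_h(x)^{-1}\int\mathbf e(v)R_h(x,v)f(x+hv)K(v)\,dv,\qquad S_h(x)=\int\mathbf e(v)\mathbf e(v)^Tf(x+hv)K(v)\,dv.$$

The matrices $S_h(x)$ are uniformly positive definite. So if $m\in C^{r+k}$ and $f\in C^k$, then $R$, $\theta$ and $\rho$ are $k$-regular. Here we use $k=\delta$. We also have

$$\rho_0(x,v)=\sum_{|\beta|=r}\frac{\partial^\beta m(x)}{\beta!}P_\beta(v),\qquad b_h=-h^r\int\rho_h(t-hu,u)\,L(du). \tag{A.3}$$

*Step 2: splitting $L$.* The polynomial $\lambda\in\mathcal P_p$ satisfies $\langle\lambda,\phi\rangle=L(\phi)$ for all $\phi\in\mathcal P_p$. By (2.6), $\deg\lambda\le r-\delta$. Write

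$$L=\lambda K+L'.$$

The measure $L'$ vanishes on $\mathcal P_p$ and agrees with $L$ on $\mathcal V_j$ for $j\ge r$. It therefore vanishes on $\mathcal P_{p+\delta}$, and $L'(u^\gamma)=L(P_\gamma)$ for $|\gamma|=r+\delta$.

*Step 3: the part $L'$.* By (A.2), $\mathbf e(u)^T\theta_h(t-hu)$ is a polynomial in $u$ of degree at most $p+\delta$, plus $o(h^\delta)$. Its $L'$-integral is thus $o(h^\delta)$. Next, replacing $y$ by $1-y$,

$$R_h(t-hu,u)=\frac1{p!}\int_0^1y^p\{(u\cdot\nabla)^rm\}(t-yhu)\,dy=\sum_{k=0}^\delta\frac{(-h)^k\,(u\cdot\nabla)^{r+k}m(t)}{p!\,k!\,(r+k)}+o(h^\delta).$$

The measure $L'$ annihilates the terms with $k<\delta$. Since $(r+\delta)!/\{p!\,\delta!\,(r+\delta)\}=\binom{p+\delta}p$,

$$\int\rho_h(t-hu,u)\,L'(du)=(-h)^\delta\binom{p+\delta}p\sum_{|\gamma|=r+\delta}\frac{L(P_\gamma)}{\gamma!}\partial^\gamma m(t)+o(h^\delta). \tag{A.4}$$

*Step 4: the part $\lambda K$.* The function $G_h(x,v)=f(x+hv)\rho_h(x,v)$ is $\delta$-regular, and

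$$G_h(t-hu,u)=f(t)\,\rho_h(t-hu,u).$$

By the normal equations, $G_h(x,\cdot)$ is orthogonal to $\mathcal P_p$ for every $x$, and hence so are its $x$-derivatives. Apply (A.2) to $G$ and integrate against $\lambda K$. The terms with $|\alpha|<\delta$ vanish, because $\lambda u^\alpha\in\mathcal P_p$. Using (A.3),

$$\int\rho_h(t-hu,u)\lambda(u)K(u)\,du=\frac{(-h)^\delta}{f(t)}\sum_{|\alpha|=\delta,\ |\beta|=r}\frac{\langle\lambda v^\alpha,P_\beta\rangle}{\alpha!\,\beta!}\partial^\alpha(f\partial^\beta m)(t)+o(h^\delta). \tag{A.5}$$

Equations (A.3)–(A.5) give the expansion of $b_h$. Lemma 2, with $\Delta_u(v)=h^r\rho_h(t-hu,v)$, completes (a).

*Part* (b). Suppose first that $\langle\lambda v^\alpha,P_\beta\rangle\ne0$ for some $|\alpha|=\delta$ and $|\beta|=r$. Then $\delta\ge1$. Take $m(z)=(z-t)^\beta$, and take $f(z)$ proportional to $1+(z-t)^\alpha$ near $t$. The first sum in (3.1) is zero, and $\mathcal B=\pm\langle\lambda v^\alpha,P_\beta\rangle\neq0$.

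Suppose next that all these inner products vanish. We claim that $L$ does not vanish on $\mathcal V_{r+\delta}$. Otherwise (2.6) would force $\delta\ge1$ and $L\ne0$ on $\mathcal V_{r-\delta}$. Then $\lambda v^\alpha$ would have degree exactly $r$ and could not be orthogonal to $\mathcal V_r$. So $L(P_\gamma)\ne0$ for some $|\gamma|=r+\delta$, and $m(z)=(z-t)^\gamma$ gives $\mathcal B\ne0$.

*Part* (c). We have $\delta=r$ exactly when $L$ vanishes on $\mathcal V_1,\ldots,\mathcal V_{2r-1}$. Since $L(1)=1$, this means that $L$ and $K$ agree on $\mathcal P_{2r-1}$. For $L=K$, we have $\lambda=1$, $L(P_\gamma)=0$ for $\gamma\neq0$, and $\langle v^\alpha,P_\beta\rangle=\langle P_\alpha,P_\beta\rangle$ for $|\alpha|=|\beta|$. This gives (3.2).

*Part* (d). Integrating (A.1) against $L$ gives the weights. Summing their squares and using Lemma 1 gives (3.3). If $f$ is constant near $t$, the population fit is given by $\Pi$, so

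$$m(t)+b_h=\int W(z)\,m(t+hz)\,dz. \tag{A.6}$$

Taking $m=1$ gives $\int W=1$. Taking $m(z)=(z-t)^\gamma$ with $\gamma\ne0$ and using (a) gives $h^{|\gamma|}M_\gamma=O(h^{r+\delta})$, which proves the remaining assertion. ∎

### A.3. Proof of Theorem 2

(a) Step 1 above, with $k=0$, shows that $h^{-r}D_h\to D$ uniformly, with supports in one compact set. Lemma 2 and the Lindeberg theorem give the normal limit.

To see that $D\ne0$, let $|\gamma|=r$ and expand:

$$\int z^\gamma D(z)\,dz=\sum_{\beta\le\gamma}\binom\gamma\beta(-1)^{|\beta|}\,L\big(v^\beta\,\Pi[v^{\gamma-\beta}\rho]\big).$$

The term $\beta=\gamma$ vanishes because $\Pi\rho=0$. In every other term $|\beta|\le p$, so the argument of $L$ lies in $\mathcal P_{2p}$, where $L$ agrees with $K$. Its integral is then $\langle v^\beta,\Pi[v^{\gamma-\beta}\rho]\rangle=\langle v^\gamma,\rho\rangle$. The coefficients of these terms sum to $-(-1)^r$, and so

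$$\int z^\gamma D(z)\,dz=(-1)^p\langle v^\gamma,\rho\rangle. \tag{A.7}$$

As $\rho$ is a nonzero element of $\mathcal V_r$, (A.7) is nonzero for some $\gamma$.

Under the additional smoothness, $b_h=O(h^{2r})$. Moreover, $h^{-2r}(B_n-b_h)$ is $(nh^{2r+d})^{-1/2}$ times a variable with a nondegenerate normal limit. This proves the equivalence.

(b) Take $t=0$. Then $R_h(x,v)=v_1^r$ and $\rho=P_{(r,0,\ldots,0)}$. For noninteger $\eta\in(0,r)$, put $g(z)=z_1^r\|z\|^{\eta-r}$. This function is smooth away from zero and positively homogeneous of degree $\eta$, so it is locally of class $C^\eta$. Let $f=f(0)(1+g)$ near zero.

At $x=-hu$ we have $f(x+hv)=f(0)\{1+h^\eta g(v-u)\}$, and so $S_h(x)=f(0)\{I+O(h^\eta)\}$. Since $v_1^r-\rho\in\mathcal P_p$, we may replace $R_h$ by $\rho$ when computing the residual. Because $\Pi\rho=0$, this gives

$$\rho_h(-hu,u)=\rho(u)-h^\eta\int\kappa(u,v)g(v-u)\rho(v)K(v)\,dv+O(h^{2\eta}).$$

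Now $L(\rho)=0$, so (A.3) yields

$$h^{-(r+\eta)}b_h\to\int z_1^r\|z\|^{\eta-r}D(z)\,dz.$$

The right side is analytic in $\eta>-d$, since $D$ is bounded with compact support. By (A.7) it equals $(-1)^p\|\rho\|_K^2\ne0$ at $\eta=r$. It therefore has finitely many zeros in $[0,r]$. ∎

### A.4. Proof of Theorem 3

By (A.1) and Lemma 1, $\hat q_\gamma(u)=\sum_iw_i(u)Z_i^\gamma$ converges in probability, uniformly on $U$, to the polynomial

$$q_\gamma(u)=\int\kappa(u,v)(v-u)^\gamma K(v)\,dv=\sum_{\beta\le\gamma}\binom\gamma\beta(-u)^{\gamma-\beta}(\Pi v^\beta)(u).$$

Note that $L(q_\gamma)=M_\gamma$. Let $k=|\gamma|\ge r$. The terms with $|\beta|>p$ have degree below $k$, and the others sum to $u^\gamma\sum_{j\le p}\binom kj(-1)^{k-j}$. Hence

$$q_\gamma(u)=(-1)^{k-p}\binom{k-1}p\,u^\gamma+\text{terms of degree below }k. \tag{A.8}$$

The entries of the limit $\mathbf q$ of $\hat{\mathbf q}$ are therefore linearly independent polynomials. Since $L$ is a probability density, $A=\int\mathbf q\mathbf q^TdL$ is positive definite. By (4.1), $A\iota=\iota$. Consequently,

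$$\sup_{u\in U}\big|\iota^T\hat A^{-1}\hat{\mathbf q}(u)-1\big|=o_P(1). \tag{A.9}$$

By construction $\int\hat{\mathbf q}\,d\hat L=\iota$. Together with (A.9), this makes $\hat L$ a probability measure with probability tending to one.

Put $\tilde w_i=\int w_i(u)\hat L(du)$. Then $\sum_i\tilde w_i=1$ and $\sum_i\tilde w_iZ_i^\gamma=0$ for $1\le|\gamma|<s$. For $|\gamma|\le p$ this holds because each fit reproduces $\mathcal P_p$, and for the other $\gamma$ because $\int\hat{\mathbf q}\,d\hat L=\iota$. This proves (a).

By (A.1) and (A.9), $Nf(t)\tilde w_i=W(Z_i)+o_P(1)$ uniformly in $i$, and $\tilde w_i=0$ for $Z_i$ outside a fixed compact set. Lemma 1 then gives (3.3), $\sum_i|\tilde w_i|=O_P(1)$, and $\sum_i\tilde w_iZ_i^\gamma\to M_\gamma$ in probability. A Taylor expansion of $m(t+hZ_i)$ to order $s$ gives (4.3). The last assertion follows by comparing (A.6) with (3.2) for constant $f$. ∎

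### A.5. Proof of Theorem 4

**Lemma 3.** *Let $K$ satisfy* (A1), *let $J\ge0$ be continuous with compact support, and let $j\ge1$. There is a density satisfying* (A1) *whose moments of order below $j$ are those of $K$, and whose moments of order $j$ are those of $K+J$. It is symmetric if $K$ and $J$ are.*

*Proof.* Put $J_T(v)=T^{-j-d}J(v/T)$, so that $\int v^\gamma J_T=T^{|\gamma|-j}\int v^\gamma J$. Let $\psi_T$ be the unique element of $\mathcal P_j$ for which $\langle\psi_T,v^\gamma\rangle$ equals $\int v^\gamma J_T$ when $|\gamma|<j$, and zero when $|\gamma|=j$. As $T\to\infty$, $\psi_T\to0$ uniformly on $\mathrm{supp}\,K$. For large $T$, the function $(1-\psi_T)K+J_T$ has the required properties, with symmetry following from the uniqueness of $\psi_T$. ∎

*Proof of* (a). Put $l=1$ if $p=1$, and $l=2\lfloor p/2\rfloor$ if $p\ge2$. Thus $l\ge1$ and $l\in\{p-1,p\}$. Start from a symmetric $K_0$ satisfying (A1), and set

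$$L_0=\lambda K_0,\qquad \lambda=1-c_0P_{(l,0,\ldots,0)},$$

with $c_0>0$ so small that $L_0\ge0$. This pair has gap $r-l$. By Theorem 1(d), its moments $M_\gamma$ vanish for $1\le|\gamma|<2r-l$.

We argue by induction on $k\ge2r-l$. Suppose that $K$ and $L$ are densities satisfying (A1), symmetric if $p\ge2$, such that

- $M_\gamma=0$ for $1\le|\gamma|<k$;
- $K$ has the moments of $K_0$ through order $2p$, so $\kappa$ is that of $K_0$;
- $L$ has the moments of $L_0$ through order $p+1$.

We modify the pair so that $M_\gamma$ also vanishes for $|\gamma|=k$. Apply Lemma 3 first to $L$, with $j=k$ and a function $J_1$, and then to $K$, with $j=k+l$ and a function $J_2$. Since $k\ge p+2$ and $k+l\ge2p+2$, the last two properties persist.

By $M_\gamma=L(q_\gamma)$ and (A.8), the first change leaves $M_\gamma$ fixed for $|\gamma|<k$. For $|\gamma|=k$ it adds $(-1)^{k-p}c_1\int v^\gamma J_1$, where $c_1=\binom{k-1}p$.

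For the second change, write $M_\gamma=\int Q_\gamma K$, where

$$Q_\gamma(v)=\sum_{\beta\le\gamma}\binom\gamma\beta v^{\gamma-\beta}\int\kappa(u,v)(-u)^\beta L(du).$$

The term indexed by $\beta$ has degree at most $|\gamma|-|\beta|+p$, and the term $\beta=0$ is $v^\gamma\lambda(v)$.

- If $l=p$, the leading part of $Q_\gamma$ is $-c_0v_1^lv^\gamma$.
- If $l=p-1$, then $u_i\lambda(u)\in\mathcal P_p$, so $\int\kappa(u,v)u_iL(du)=v_i\lambda(v)$. The terms with $|\beta|\le1$ sum to $(1-|\gamma|)v^\gamma\lambda(v)$, and the others have degree below $|\gamma|+l$.

In both cases $\deg Q_\gamma\le|\gamma|+l$, so the second change also leaves $M_\gamma$ fixed for $|\gamma|<k$. For $|\gamma|=k$, the leading part of $Q_\gamma$ is $-(-1)^{p-l}c_2v_1^lv^\gamma$, where $c_2=c_0$ or $c_2=(k-1)c_0$, respectively. The total change in $M_\gamma$ for $|\gamma|=k$ is therefore

$$(-1)^{p-l}\int v^\gamma\big\{(-1)^{k+l}c_1J_1(v)-c_2v_1^lJ_2(v)\big\}\,dv. \tag{A.10}$$

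Choose a continuous $\varphi$, with compact support in $\{v_1>0\}$, such that $(-1)^{p-l}\int v^\gamma\varphi=-M_\gamma$ for all $|\gamma|=k$. A nonnegative bump function times a suitable homogeneous polynomial of degree $k$ will do, because the corresponding Gram matrix is nonsingular. Let $\varphi_+$ and $\varphi_-$ be its positive and negative parts. There are three cases.

- If $k+l$ is even, take $J_1=\varphi_+/c_1$ and $J_2=\varphi_-/(c_2v_1^l)$. Then (A.10) equals $-M_\gamma$. When $p\ge2$, both $k$ and $l$ are even, so $J_1$ and $J_2$ can be symmetrized without changing (A.10).
- If $k+l$ is odd and $p\ge2$, then $k$ is odd. Since $W$ is symmetric, $M_\gamma=0$ already and no change is needed.
- If $k+l$ is odd and $p=1$, then $k$ is even. Take $J_1=0$ and $J_2(v)=\{\varphi_-(v)+\varphi_+(-v)\}/(c_2|v_1|)$. Again (A.10) equals $-M_\gamma$.

Finitely many steps give (4.1), and Theorem 3 gives the bias and variance.

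*Proof of* (b). For $m(z)=(z-t)^\gamma$ with $\gamma\neq0$, the uniform convergence of $\hat q_\gamma$ shows that the conditional bias is $h^{|\gamma|}\{L_n(q_\gamma)+o_P(1)\}$.

If $p=0$, take $m(z)=(z_1-t_1)^2$. Then $q_\gamma(u)=\int(v_1-u_1)^2K(v)\,dv$ is bounded below by a positive constant, which proves the claim.

If $p=1$ and $K$ is symmetric, choose a linear form $\ell$ that maximizes $\mu=\int\ell^4K$ subject to $\int\ell^2K=1$. Then $\mu>1$. Symmetry gives $\Pi\ell^2=1$ and $\Pi\ell^4=\mu$, and the Lagrange condition gives $\Pi\ell^3=\mu\ell$. Write $y=\ell(u)$. The polynomials $q$ that correspond to $m=\ell(z-t)^2$ and $m=\ell(z-t)^4$ are

$$q^{(2)}=1-y^2,\qquad q^{(4)}=\mu+(6-4\mu)y^2-3y^4.$$

If both biases were $o_P(h^4)$, then $L_n(q^{(2)})$ and $L_n(q^{(4)})$ would tend to zero in probability. This is impossible, since

$$4\mu q^{(2)}-q^{(4)}=3(y^2-1)^2+3(\mu-1)\ge3(\mu-1)>0.\qquad∎$$

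### A.6. Proof of Theorem 5

For $u$ in a ball containing $\mathrm{supp}\,K$ and $|\epsilon|$ small, the map $x\mapsto z=x+\epsilon a(x)u$ is a $C^{r+1}$ diffeomorphism with Jacobian $1+\epsilon u\cdot\nabla a(x)$. Define

$$(T_{\epsilon,u}G)(z)=\frac{G(x)}{1+\epsilon u\cdot\nabla a(x)}.$$

If $G\in C^r$, this is $C^r$ in $(\epsilon,z)$. For a test function $\phi$, we have $\int\phi\,T_{\epsilon,u}G=\int\phi(x+\epsilon a(x)u)G(x)\,dx$. Differentiating at $\epsilon=0$ and integrating by parts gives

$$\partial_\epsilon^kT_{\epsilon,u}G\big|_{\epsilon=0}=(-u\cdot\nabla)^k(a^kG),\qquad k\le r. \tag{A.11}$$

The substitution $u=(z-x)/\{ha(x)\}$ gives $\tau_h(z)=\int K(u)(T_{h,u}1)(z)\,du$. Thus $\tau_h(z)$ is $C^r$ in $(h,z)$ and tends to one uniformly.

(a) The integrand of (2.4) is $\mathbf W_x^{1/2}\mathbf P_x\mathbf W_x^{1/2}$, where $\mathbf P_x$ is the orthogonal projection on the columns of $\mathbf W_x^{1/2}\mathbf X$. It lies between $0$ and $\mathbf W_x$ in the semidefinite order, and it maps $\mathbf X$ to $\mathbf W_x\mathbf X$. The claims follow from $\int\mathbf W_x\,dx=I$.

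(b) Repeat Step 1 of Section A.2, with $R_h(x,a(x)v)$ in place of $R_h(x,v)$ and $(f/\tau_h)(x+ha(x)v)$ in place of $f(x+hv)$. The function

$$G_h(x,v)=(f/\tau_h)(x+ha(x)v)\,\rho_h(x,v)$$

is $r$-regular and orthogonal to $\mathcal P_p$ in $v$. Its value at $h=0$ is $a^rf\sum_{|\beta|=r}P_\beta(v)\partial^\beta m/\beta!$. The same substitution shows that the asymptotic bias $b_h=\int m_x(t)K^x(t)\,dx-m(t)$ satisfies

$$f(t)\,b_h=-h^r\int K(u)\,\{T_{h,u}G_h(\cdot,u)\}(t)\,du.$$

Expand $\{T_{\epsilon,u}G_h(\cdot,u)\}(t)$ in $\epsilon$ to order $r$, and set $\epsilon=h$. The remainder is $o(h^r)$ uniformly, since the $r$-th $\epsilon$-derivative is jointly continuous in $(\epsilon,h,u)$. By (A.11) and orthogonality, the terms of order $k<r$ integrate to zero. The term of order $r$ is

$$(-h)^r\sum_{|\alpha|=r}\frac{u^\alpha}{\alpha!}\,\partial_x^\alpha(a^rG_0)(t,u)+o(h^r),$$

and integrating it gives the leading term of (5.1).

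For the random terms, put $N=n\{ha(t)\}^d$ and $Z_i=(X_i-t)/\{ha(t)\}$. In the variable $u$, the second-step weight is $K(u)\{1+o(1)\}$. On the fitting windows, $V_i=(X_i-x)/\{ha(x)\}=u+Z_i+o(1)$ and $\tau_h(X_i)=1+o(1)$, uniformly. As $K$ is uniformly continuous, $\hat S(u)\to f(t)I$ and (A.1) still hold, which gives the variance. The vector $\zeta(u)$ of Lemma 2, formed with weights $K(V_i)/\tau_h(X_i)$, still has mean exactly zero and second moment $O(h^{2r}/N)$. This gives the last term of (5.1). ∎

### A.7. Proof of Theorem 6

For $L=K$,

$$\int W(z)\exp(\mathrm i\xi z)\,dz=\iint\kappa(u,v)\,\overline{\phi_\xi(u)}\,\phi_\xi(v)K(u)K(v)\,du\,dv=\Lambda(\xi).$$

Thus $\Lambda$ is real, even and analytic. By (A.6), the population estimate for $m(z)=\cos(\omega z)$ is $\Lambda(h\omega)\cos(\omega t)$, and likewise for the sine.

The operator $I-\Pi$ is bounded in the supremum norm on $\mathrm{supp}\,K$ and annihilates $\mathcal P_p$. Hence $\Delta_u=O\{\min(1,|h\omega|^r)\}$, and Lemma 2 gives the stated remainder.

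Finally, $1-\Lambda(\xi)=\int|(I-\Pi)\phi_\xi|^2K\ge0$, and $(I-\Pi)\phi_\xi=(\mathrm i\xi)^rP_r/r!+O(|\xi|^{r+1})$. Since $\Lambda$ is even and analytic, (5.2) follows. ∎
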